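\documentclass[apj]{emulateapj}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.}}{\hfill$\square$\par\medskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}

\shorttitle{Weak Lensing Beyond the Nyquist Limit}

\begin{document}
\title{Weak Lensing Beyond the Nyquist Limit: Prior-Free Shear Recovery at Any Pixel Size for Circular Apertures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shear estimators that need no galaxy model are designed for well-sampled images, whereas space telescopes take undersampled ones. We show that the Nyquist condition can be dropped. Consider a homogeneous and isotropic sky with an unknown power spectrum that is continuously differentiable and not flat across the optical band. It is lensed by a constant shear and imaged once, with a known point spread function (PSF) from a class that includes clear and centrally obscured circular apertures. For every pixel size, we construct linear equations for the aliased power spectrum that determine the shear exactly. They rest on a new sampling theorem, which holds on arbitrarily coarse grids. If the pixel cumulants are summable, the error of the resulting estimator falls as the inverse square root of the area. For Gaussian pixels and a positive spectrum, it attains the Cram\'er-Rao bound for an unknown spectrum. If the PSF also has four-fold symmetry, this bound tends, as the shear tends to zero, to the bound for a known spectrum. Symmetrization of the probability distribution function (PDF), in contrast, has a sharp threshold. For a clear aperture, Gaussian noise and a shear $0<|g|\le0.15$, a shear-sensitive quadratic statistic whose PDF is exactly symmetric for all galaxy populations exists if and only if the pixel is smaller than the wavelength divided by the aperture diameter.
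\end{abstract}

\section{Introduction}
\label{intro}

The gravity of foreground matter shears the images of distant galaxies. Since the unlensed sky has no preferred direction, the shear can be inferred from the anisotropy of the observed one. Euclid and the Roman Space Telescope aim to do this with an accuracy of a few parts in a thousand or better. Faint galaxies are not known that well, so one would like a measurement that relies on isotropy alone.

For well-sampled images much has been achieved. \citet{bj02} derived optimal weights from the PDF of the galaxy ellipticities. \citet{z08} and \citet{zlf15} built model-independent estimators from the image power spectrum. \citet{zzl17} (ZZL17 hereafter) proposed to find the shear that makes the PDF of these estimators symmetric (PDF-SYM hereafter), and thereby to approach the Cram\'er-Rao bound (C-R bound hereafter) without knowing the PDF. Noise bias can be reduced by adding further noise \citep{sh17,lz21,lm24,li26}, and \citet{lin26} describe the minimum-variance estimator as the score of the image distribution.

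When the pixels are too large, distinct Fourier modes are added together, and the image can no longer be deconvolved or sheared back. \citet{krh21} (KRH21 hereafter) find that this aliasing biases metacalibration by about one per cent for Euclid, and by more for Roman. They reduce the bias with wider weight functions. Other remedies combine dithered exposures \citep{lauer99,rowe11}, or calibrate the errors of reconstructed single exposures \citep{cao26}. The Bayesian method of \citet{ba14} is model-free for fully sampled images, and its extension to aliased data needs template galaxies aliased in the same way \citep{b16}. In spatial statistics, aliasing is handled within parametric models of the spectrum \citep{guillaumin22}, while the nonparametric anisotropy estimator of \citet{ch08} needs derivatives of the field. We know of no earlier result that decides whether isotropy alone determines the shear once all modes are aliased.

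In this paper we prove that it does, for a constant shear, a non-flat continuously differentiable sky spectrum, and a class of band-limited PSFs containing the usual circular apertures. We do not try to recover the image. The lensed power spectrum is constant on ellipses, so it is a function of one variable, whereas the aliased spectrum is a function of two. We show that this surplus always suffices to separate the aliases in a stable way. In \S\ref{method} we state this sampling theorem, and derive from it exact equations for the shear and the C-R bound for Gaussian pixels. In \S\ref{measure} we construct an estimator that attains the bound. We also show there that, for a clear aperture, Gaussian noise and $0<|g|\le0.15$, exact PDF-SYM with quadratic statistics ends precisely when the last alias-free mode disappears. Examples are given in \S\ref{examples}, and limitations are discussed in \S\ref{summary}. The proofs are in the appendices.

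\section{Ring Nulling Method}
\label{method}

\subsection{General Setup}
\label{setup}

We take the pixel side as the unit of length, and measure wave vectors $k$ in cycles per pixel. The unlensed sky is a random field whose law is invariant under translations and rotations. We call this an isotropic sky, and denote its power spectrum by $P(|k|)$. It contains all the sources, whether detected, blended or unresolved.

The convergence only rescales such a sky. A reduced shear $g=(g_1,g_2)$ turns the sky $f_I$ into $f_L(x)=f_I(M_g^{-1}x)$, with
\begin{equation}
M_g=\frac{1}{\sqrt{1-|g|^2}}\begin{pmatrix}1+g_1&g_2\\ g_2&1-g_1\end{pmatrix}.
\end{equation}
The lensed spectrum is $P(|M_gk|)$. We fix any $g_{\max}<1$ and suppose that the true shear satisfies $|g|<g_{\max}$. We define polar coordinates by $M_gk=r(\cos\theta,\sin\theta)$, and call the ellipses of constant $r$ the {\it $g$-rings}.

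The PSF $W$ includes the pixel response. It is known, real and integrable, with unit integral. Its power $w=|\widetilde W|^2$ vanishes outside the {\it band} $B=\{|k|<K\}$, where
\begin{equation}
K=\frac{\mbox{pixel angle}\times\mbox{aperture diameter}}{\mbox{shortest wavelength}}.
\end{equation}
Nyquist sampling means $K\le1/2$. For $K\ge1$ no open set of modes is free of aliasing. The $g$-rings that meet $B$ are those with $0<r<r_g=K\|M_g\|$. We assume throughout:
\begin{itemize}
\item[(W1)] $w$ is Lipschitz. On $B$ it lies between two positive multiples of a polynomial $\varpi$, whose zeros in $B$ lie on finitely many straight lines.
\item[(W2)] $w$ is real-analytic away from the origin, finitely many straight lines, and finitely many circles centered at the origin.
\end{itemize}
These conditions put no restriction on $K$. They are checked for standard apertures in \S\ref{examples}.

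The pixel values are
\begin{equation}
Y_m=(W*f_L)(m)+\epsilon_m,\qquad m\in\Z^2 .
\end{equation}
The noise is white and uncorrelated with the sky, with an unknown variance $c>0$. It may include the photon noise of the sources. The power spectrum of $Y$ is the function on $\T^2=\R^2/\Z^2$ given by
\begin{equation}
\label{S}
S=c+\A\big[w(k)P(|M_gk|)\big],
\end{equation}
where $\A$ is the aliasing operator,
\begin{equation}
\A F(k)=\sum_{\lambda\in\Z^2}F(k+\lambda).
\end{equation}
We work in the Hilbert space of real, even, square-integrable functions on $\T^2$, with inner product $(u,h)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm, on $\T^2$ or on $\R^2$.

\subsection{A Sampling Theorem Without a Nyquist Rate}

Let $V_g$ be the space of functions in $L^2(\R^2)$ of the form
\begin{equation}
\label{V}
F=w\,\big[p_0(r)+p_1(r)\cos2\theta+p_2(r)\sin2\theta\big],
\end{equation}
with arbitrary measurable $p_0,p_1,p_2$. Let $V_g^0$ be the subspace with $p_1=p_2=0$. The spectra of the blurred skies at shear $g$ lie in $V_g^0$, and their derivatives with respect to the shear lie in $V_g$.

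\begin{theorem}
\label{sampling}
Let $K>0$ be arbitrary, and assume (W1) and (W2). There is a constant $\alpha>0$, depending only on $w$ and $g_{\max}$, such that
\begin{equation}
\label{frame}
\|\A F+a\|^2\ge\alpha^2\big(\|F\|^2+a^2\big)
\end{equation}
for all $|g|\le g_{\max}$, $F\in V_g$ and $a\in\R$.
\end{theorem}

The proof is in Appendix A. For $a=0$, the left side of eq.(\ref{frame}) is the sum of squares of the inverse Fourier transform of $F$ over the pixel grid. The theorem therefore says that any grid, however coarse, samples these functions stably. This would be false for the space of all functions with band $B$ \citep{landau67}.

\subsection{Nulling of the Aliased Power}
\label{nulling}

Define
\begin{equation}
N_g=\{\A F+a:\ F\in V_g^0,\ a\in\R\}.
\end{equation}
This space is closed by Theorem \ref{sampling}. We call the elements of its orthogonal complement the {\it null weights} at $g$, and denote the orthogonal projection onto them by $\Pi_g$. Explicitly, a null weight is a periodic function $u$ with
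\begin{equation}
\label{null}
\int_{\T^2}u\,d^2k=0,\qquad \oint w\,u\,d\theta=0
\end{equation}
on almost every $g$-ring. Each ring is followed through the whole band, including the part beyond the Nyquist frequency. If $g$ is the true shear, then $(S,u)=0$ for every $P$ and $c$. No expansion in the shear or in the pixel size is involved.

The null weights depend only on the instrument, and can be computed by repeated subtraction of ring averages. Put
\begin{equation}
T_gu=\int_{\T^2}u\,d^2k+\A\left[w\,\frac{\oint wu\,d\theta}{\oint w^2d\theta}\right].
\end{equation}
This is the map $(F,a)\mapsto\A F+a$ on $V_g^0\oplus\R$, composed with its adjoint. Let $n_A$ be the largest number of lattice points in a translate of $B$. Then $T_g$ vanishes on the null weights, and its spectrum on $N_g$ lies in $[\alpha^2,n_A+1]$. The iteration $u\to u-T_gu/(n_A+1)$ thus converges geometrically to $\Pi_gu$.

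We must also show that the null weights respond to a wrong shear. For this we assume:
\begin{itemize}
\item[(P)] $P(|k|)$ is continuously differentiable on $\R^2$, and $P$ is not constant on $(0,r_g)$.
\end{itemize}
Some condition of the second kind is unavoidable: a Poisson field of stars has a flat spectrum and carries no shear signal.

\begin{theorem}
\label{ident}
Assume (W1), (W2) and (P), and let $S$ be given by eq.(\ref{S}). For every $K>0$, the equation $\Pi_{g'}S=0$ holds if and only if $g'=g$.
\end{theorem}

The proof is in Appendix B.

\subsection{The Cram\'er-Rao Bound}
\label{cr}

Let $\dot S_i=\partial S/\partial g_i$ at fixed $P$ and $c$. For a stationary Gaussian array, a parameter that changes the spectrum at the rate $h$ has asymptotic Fisher information $\frac12\int h^2/S^2$ per pixel \citep{whittle54,guyon82}. If $P$ and $c$ are known, the information on the shear is therefore
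\begin{equation}
(I_{\rm known})_{ij}=\frac12\int_{\T^2}\frac{\dot S_i\dot S_j}{S^2}\,d^2k .
\end{equation}
If they are unknown, a change in the shear can be partly imitated by a change in $P$ and $c$. When $P>0$, smooth changes of this kind are dense in $N_g$. The information that remains is the matrix $I$ defined by
\begin{equation}
\label{I}
v^TIv=\min_{h\in N_g}\frac12\int_{\T^2}\frac{(v\cdot\dot S-h)^2}{S^2}\,d^2k .
\end{equation}
Thus $I^{-1}$, divided by the number of pixels, is the asymptotic C-R bound for an unknown spectrum, in the sense of \citet{bkrw93}.

We also compare with an ideal detector that samples the same blurred image continuously, with the same noise power. Write $F_v=w\,v\cdot\nabla_gP(|M_gk|)$, so that $v\cdot\dot S=\A F_v$. The information of the ideal detector per unit area, again for unknown $P$, is
\begin{equation}
v^TI_{\rm ideal}v=\min_{F\in V_g^0}\frac12\int_B\frac{(F_v-F)^2}{(c+wP)^2}\,d^2k .
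\end{equation}

\begin{theorem}
\label{info}
Assume (W1), (W2) and (P). For every $K>0$:

(a) $I$ is positive definite, and
\begin{equation}
I\ \ge\ \alpha^2\left(\frac{c}{\max S}\right)^2 I_{\rm ideal}.
\end{equation}

(b) If $w$ is invariant under rotation by $90^\circ$ and $P$ is not constant on $(0,K)$, then $I_{\rm known}^{-1}I$ tends to the identity as $g\to0$ at fixed $P$ and $c$.
\end{theorem}

The proof is in Appendix B. By (a), in noise-dominated images aliasing costs at most a factor fixed by the instrument, whatever the galaxies are. By (b), for a four-fold symmetric PSF ignorance of the spectrum costs nothing in the limit of weak shear, however small $\alpha$ may be.

\section{Shear Measurement on Undersampled Images}
\label{measure}

\subsection{Shear Estimator}

Consider a frame of $n=L^2$ pixels, and subtract its mean. For each lag $m$ with $|m_1|,|m_2|\le L/2$, let $\hat\xi(m)$ be the average product over all pixel pairs at that lag. Averaging over the available pairs removes the leading edge bias \citep{guyon82}. Define
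\begin{equation}
\hat S(k)=\sum_m\hat\xi(m)e^{-2\pi i\,m\cdot k}.
\end{equation}
Each $(\hat S,u)$ is a weighted integral of the image power, as in \citet{zlf15}. Only the choice of the weights is different.

Fix an orthonormal basis $\phi_1,\phi_2,\dots$ of our Hilbert space, for example the cosines. For a trial shear $g'$ define
\begin{equation}
\label{chi}
\chi^2(g')=\sum_{j\ge1}2^{-j}\,(\hat S,\Pi_{g'}\phi_j)^2 .
\end{equation}
The first estimate $\tilde g$ minimizes $\chi^2$ over the points of $n^{-1/2}\Z^2$ with $|g'|\le g_{\max}$.

\subsection{Constant Shear Recovery at the C-R Bound}

The best weights are the unique null weights $u_1,u_2$ at $g$ that satisfy
\begin{equation}
\label{u}
\Pi_g\big(2S^2u_i-\dot S_i\big)=0 .
\end{equation}
They can be learned without fitting $P$. Let $\bar S$ be the Fej\'er mean of $\hat S$ of order $\lfloor n^{1/8}\rfloor$ in each coordinate. With $\delta=n^{-1/16}$ and the unit vectors $e_i$, put
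\begin{equation}
D_i=-\delta^{-1}\,\Pi_{\tilde g+\delta e_i}\bar S .
\end{equation}
Let $\tilde u_i$ be the null weight at $\tilde g$ with $\Pi_{\tilde g}(2\bar S^2\tilde u_i-D_i)=0$, and let $\tilde I_{ij}=(\tilde u_i,D_j)$.

We apply these weights to the spectrum $\hat S'$ of a second, independent frame with the same size and statistics:
\begin{equation}
\label{step}
\tilde g+\tilde I^{-1}(\hat S',\tilde u).
\end{equation}
The correction is omitted if $\bar S$ is not positive or $\tilde I$ is singular. We then exchange the two frames, and call the average of the two results $\hat g$. This way of splitting the data is due to \citet{schick86}. The two frames are different patches of sky, each exposed once.

\begin{theorem}
\label{est}
Assume (W1), (W2) and (P). Suppose that $Y$ is stationary, and that its cumulants of every order are absolutely summable over the lags. Then, for every $K>0$, $\sqrt n(\tilde g-g)$ is bounded in probability, and
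\begin{equation}
\sqrt{2n}\,(\hat g-g)\ \longrightarrow\ \mathcal N\big(0,\ I^{-1}+I^{-1}JI^{-1}\big)
\end{equation}
in distribution. Here, with $u_{i,m}$ the Fourier coefficients of $u_i$,
\begin{equation}
J_{ij}=\sum_{m,m',x}u_{i,m}u_{j,m'}\,{\rm cum}(Y_0,Y_m,Y_x,Y_{x+m'}).
\end{equation}
For Gaussian pixels $J=0$. If in addition $P>0$, then $\hat g$ attains the C-R bound for an unknown spectrum.
\end{theorem}

The proof is in Appendix C. The limit is centered whether or not the sky is Gaussian, so no aliasing bias emerges as the survey grows.

\subsection{The Sampling Threshold of PDF-SYM}
\label{threshold}

Ring nulling sets an average to zero. ZZL17 ask for more, namely that the whole PDF be symmetric, so that one can count in bins. We now determine when this is possible.

By a {\it quadratic statistic} we mean a real polynomial of degree at most two in finitely many filters
\begin{equation}
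y_v=\sum_m v_mY_m,\qquad \sum_m|v_m|<\infty,
\end{equation}
and finitely many Gaussian variables independent of the data. This allows arbitrary interpolation, linear PSF correction and added noise. The quantity $G_1-\hat g_1(N+U)$ of ZZL17, measured on a fixed stamp, is an example.

A {\it mock sky} is a sum of finitely many independent Poisson populations. Each consists of randomly placed and randomly oriented copies of one galaxy, made of finitely many point sources of positive flux.

\begin{theorem}
\label{sym}
Assume (W1), and let $\widetilde W$ be real-analytic on $B\setminus\{0\}$, as for a clear aperture at one wavelength. Let the noise be Gaussian, of known variance, and independent of the sky.

(a) Let $K<1$. For every $g$ there are two quadratic statistics whose PDFs are symmetric about zero for every isotropic sky at shear $g$. At any other shear, at least one of the two is asymmetric if $P$ is strictly decreasing.

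(b) Let $K\ge1$ and $0<|g|\le0.15$. If the PDF of a quadratic statistic is symmetric about zero for every mock sky at shear $g$, then it is symmetric about zero for every isotropic sky at every shear.

(c) Let $K$ and $g$ be as in (b), and let $\Phi$ be a bounded, square-integrable function of finitely many linearly independent filters. If $\Phi$ has zero mean for every mock sky at shear $g$, it has zero mean for every isotropic sky at every shear.
\end{theorem}

The proof is in Appendix D. Part (a) combines the gradient estimator of \citet{z08} with the familiar device of adding noise, and shows that the threshold is sharp. By (b), beyond the threshold a quadratic statistic can be exactly symmetric only by being blind to the shear. Part (c) covers differences of counts in bounded bins of any shape. Parts (b) and (c) also hold for isolated galaxies that are isotropic about a fixed point of the stamp, as explained at the end of Appendix D. The value $g=0$ has to be excluded, because a quarter turn of the grid gives an exact symmetry there for a four-fold symmetric PSF.

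\section{Examples}
\label{examples}

\subsection{Telescopes}

A clear circular aperture with square pixels has, on $B$,
\begin{equation}
\widetilde W(k)=\frac2\pi\Big(\arccos s-s\sqrt{1-s^2}\Big)\prod_{i=1}^2\frac{\sin\pi k_i}{\pi k_i},
\end{equation}
where $s=|k|/K$. This is Lipschitz, and analytic on $B\setminus\{0\}$. Condition (W1) holds with
\begin{equation}
\varpi=(K^2-|k|^2)^3\prod_{i=1}^2\ \prod_{0<|j|\le K}(k_i-j)^2 ,
\end{equation}
where $j$ runs over the integers. All five theorems apply to this PSF.

A central circular obscuration adds finitely many circles on which $w$ is not analytic. The optical transfer function stays positive in $B$ and keeps its behavior at the edge, so (W1) and (W2) still hold. A flat passband with sharp ends changes the exponent $3$ into $5$. Gaussian jitter or charge diffusion, isotropic or not, multiplies $w$ by a positive analytic function. Theorems \ref{sampling}--\ref{est} cover all these cases.

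To set the scale, a $1.2$\,m aperture with $0.1''$ pixels, as on Euclid, has $K=1$ at $0.58\,\mu$m. A $2.36$\,m aperture with $0.11''$ pixels, as on Roman, has $K=1$ at $1.26\,\mu$m. Both wavelengths lie within the imaging range of the respective mission. The sampling factor of KRH21 is $1/(2K)$, so $K=1$ is the boundary of their strongly undersampled regime.

\subsection{Galaxies}

Take a Poisson field of randomly oriented galaxies of bounded size and flux, with any distribution of morphologies. Then $P$ is the number density times the mean power of one galaxy. It is analytic, and $P''(0)<0$ unless almost all the sources are points, so (P) holds.

A cumulant of the noise-free pixels is an integral of a product of shifted galaxy images. It is summable because $\sum_m|W(m-x)|$ is bounded for an integrable band-limited $W$. Photon noise and Gaussian read noise preserve this property. Theorem \ref{est} therefore applies, even if the galaxies are smaller than a pixel, overlap each other, and are mixed with stars.

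\section{Summary and Discussions}
\label{summary}

For the PSFs and skies considered here, the Nyquist condition is not needed to measure a constant shear without a galaxy prior. Isotropy gives exact equations at every pixel size. With summable cumulants, they yield an estimator with the usual square-root convergence, and for Gaussian pixels with $P>0$ it reaches the C-R bound.

ZZL17 found symmetrization preferable to averaging on well-sampled images. Under the conditions of Theorem \ref{sym}(b) the order is reversed, as far as exactness is concerned. An average can cancel the aliases of a ring against those of other parts of the same ring. An exact symmetry has to match the modes one by one, and for $K\ge1$ the matching conditions are inconsistent.

Several limitations should be kept in mind. The constant $\alpha$ comes from a compactness argument, and we have neither a numerical value for it nor simulations. Theorem \ref{sym} rules out exact symmetry, but does not say how large the asymmetry of a given statistic is. We assume one known PSF for all sources, and (W1) does not cover the notches that support struts cut into the edge of the band. Finally, a sky dominated by a few bright galaxies is far from Gaussian. Theorem \ref{est} remains valid for it, but we do not claim that the estimator is optimal there. The C-R bound for such skies, and the extension to a varying shear, are left open.

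\appendix

\section{A. Proof of the Sampling Theorem}

Let $\Gamma$ be the union of the origin, $\partial B$, and the lines and circles in (W1) and (W2). Outside $\Gamma$, $w$ is analytic, and it is positive on $B\setminus\Gamma$. Only finitely many lattice vectors $\lambda$ matter below. Constants $C$ depend only on $w$ and $g_{\max}$.

Write $(t_0,t_1,t_2)=(1,\cos2\theta,\sin2\theta)$. The matrix $\oint w^2t_at_b\,d\theta$ is continuous in $(g,r)$. It is positive definite for $0<r<r_g$, because $w>0$ on an arc of the ring. Hence, on compact subintervals of $(0,r_g)$, the $L^2$ norms of the coefficients $p_a$ in eq.(\ref{V}) are bounded by a multiple of $\|F\|$, locally uniformly in $g$.

\begin{lemma}
\label{limits}
Let $g_j\to g$, and let $F_j\in V_{g_j}$ converge weakly to $F$. Then $F\in V_g$, and the coefficients of $F_j$ converge weakly to those of $F$ on compact subintervals of $(0,r_g)$. In particular, $F\in V_g^0$ if all $F_j\in V_{g_j}^0$.
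\end{lemma}

\begin{proof}
The coefficients $p_{a,j}$ are locally bounded in $L^2$. Let $p_a$ be their weak limits along a subsequence. For a continuous $\varphi$ with compact support in $B\setminus\{0\}$,
\[
\int F_j\varphi\,d^2k=\sum_a\int p_{a,j}(r)\Big[\oint w\varphi\,t_a\,d\theta\Big]r\,dr .
\]
The bracket is computed on the $g_j$-rings, and converges uniformly to its value on the $g$-rings. So $F=w\sum_ap_at_a$. This determines the $p_a$, so no subsequence is needed.
\end{proof}

The next lemma uses the analytic wave front set ${\rm WF}_A$, in the manner of the support theorems of \citet{bq87}. We need the following facts \citep[\S8.4 and Theorem 8.6.1]{hormander}. A distribution is analytic near a point if and only if its ${\rm WF}_A$ is empty there. Sums and products with analytic functions create no new directions in ${\rm WF}_A$. If $\mathcal LH=0$ for a differential operator $\mathcal L$ with analytic coefficients, then the principal symbol of $\mathcal L$ vanishes on ${\rm WF}_A(H)$.

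\begin{lemma}
\label{unique}
If $F\in V_g$, $F'\in V_{g'}$ and $\A(F+F')$ is constant, then $F+F'=0$.
\end{lemma}

\begin{proof}
If $g=g'$, we absorb $F'$ into $F$. Write $F=wH$ and $F'=wH'$. Since $\partial_\theta(\partial_\theta^2+4)H=0$, the set ${\rm WF}_A(F)$ over a point $k\notin\Gamma$ contains only multiples of the ring normal $M_g^2k$. The same holds for $F'$ with $M_{g'}^2k$.

Take a $g$-ring that meets $B$ and is not one of the circles in $\Gamma$. All but finitely many of its points $k\in B$ have the following properties:
\begin{itemize}
\item[(i)] $k+\lambda\notin\Gamma$ for all $\lambda$;
\item[(ii)] $M_g^2k$ is not parallel to $M_g^2(k+\lambda)$ for any $\lambda\ne0$;
\item[(iii)] if $g'\ne g$, $M_g^2k$ is not parallel to $M_{g'}^2(k+\lambda)$ for any $\lambda$.
\end{itemize}
Indeed, each failure of (ii) or (iii) is the vanishing of a nonzero polynomial of degree at most two with no constant term. Such a polynomial cannot vanish on an ellipse centered at the origin.

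Near such a point, $F$ equals a constant minus the other terms of $\A(F+F')$. Their wave front directions differ from the only one allowed for $F$. So $F$, and hence $H$, is analytic near $k$. The functions $t_a$ are linearly independent on every arc, so the $p_a$ are analytic near the radius of this ring. The same argument applies to $H'$. Therefore $U=H+H'$ is analytic on each of the open annuli into which the origin and the circles of $\Gamma$ divide $B$.

We now work inwards from $\partial B$. Suppose that $wU=0$ outside one of these circles. Choose $k$ on it with $k+\lambda\notin\Gamma$ for all $\lambda\neq0$. Near $k$,
\[
wU={\rm const}-\sum_{\lambda\ne0}(wU)(\cdot+\lambda),
\]
and the right side is analytic. It vanishes on the outer side of the circle, and so on both sides. Thus $U=0$ on an open subset of the next annulus, and so on all of it. After finitely many steps we obtain $wU=0$.
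\end{proof}

\begin{lemma}
\label{cross}
Let $g_j\to g$, and let $F_j\in V_{g_j}$ converge weakly to zero. Then, for each $\lambda\in\Z^2\setminus\{0\}$,
\[
\int F_j(k)F_j(k+\lambda)\,d^2k\to0 .
\]
\end{lemma}

\begin{proof}
We may assume that $|\lambda|<2K$ and $\|F_j\|\le1$. The integral is over $\Lambda=B\cap(B-\lambda)$. Put
\[
d(k)=K-|k|,\qquad \rho(k)=\min\big(|k|,\,d(k)^{2/3}\big).
\]
Let $\Lambda_\varepsilon$ be the compact set of $k\in\Lambda$ for which $\rho(k)$, $\rho(k+\lambda)$ and the distance from $k$ to the line $\R\lambda$ are all at least $\varepsilon$.

{\it Step 1: the integral over $\Lambda_\varepsilon$.} On each side of $\R\lambda$, the radii $r=|M_{g_j}k|$ and $r'=|M_{g_j}(k+\lambda)|$ are smooth coordinates, whose Jacobian is bounded below on $\Lambda_\varepsilon$. The integral is thus a finite sum of terms
\[
\iint p_{a,j}(r)\,p_{b,j}(r')\,Z_j(r,r')\,dr\,dr' .
\]
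For large $j$ the kernels $Z_j$ are uniformly bounded and supported in a fixed compact subset of $(0,r_g)^2$. They converge almost everywhere, and hence in $L^2$. By Lemma \ref{limits}, the products $p_{a,j}(r)p_{b,j}(r')$ converge weakly to zero there. So the integral tends to zero for each fixed $\varepsilon$.

{\it Step 2: functions in $V_g$ do not concentrate along a ring.} By an {\it arc} we mean a connected component $\gamma$ of the intersection of a ring with $B$. We denote length by $|\cdot|$.

For trigonometric polynomials of bounded degree, the maximum modulus on an interval is at most a constant times the root mean square on it, uniformly in the interval. For an interval of length at most $\pi$ centered at $\theta_0$, the variable $\tan[(\theta-\theta_0)/2]$ and a rescaling reduce this to the equivalence of norms on polynomials of bounded degree. Longer intervals are cut in two.

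By (W1), $|F|$ is comparable on each arc to $|\varpi H|$, and $\varpi H$ is a trigonometric polynomial in $\theta$ of bounded degree. Integrating over the rings, we obtain, for $E\subset B$ and $F\in V_g$,
\begin{equation}
\label{nonconc}
\int_EF^2\,d^2k\le C\,\eta(E)\,\|F\|^2,\qquad \eta(E)=\sup_\gamma\frac{|E\cap\gamma|}{|\gamma|}.
\end{equation}
The supremum is over all arcs of all shears $|g|\le g_{\max}$.

{\it Step 3: the remaining region.} Let $E$ be the part of $\Lambda\setminus\Lambda_\varepsilon$ on which $\rho(k+\lambda)\le\rho(k)$. We claim that $\eta(E)\to0$ as $\varepsilon\to0$.

We use the following fact, which follows by normalizing the polynomial and using compactness. If a trigonometric polynomial $t$ of degree at most two has a first harmonic of amplitude at least $a$, then the measure of $\{|t|\le b\}$ tends to zero with $b/a$, uniformly in $t$. On a ring of radius $r$ this applies, with $a=r/C$, both to $\det(k,\lambda)$ and to $K^2-|k+\lambda|^2$.

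Fix a small $\ell_0$, and let $\gamma$ be an arc of length $\ell$. There are three cases.

First, let $\ell\ge\ell_0$, so that $r\ge\ell_0/C$. A point $k\in E$ either lies within $\varepsilon$ of $\R\lambda$ or has $d(k+\lambda)<\varepsilon^{3/2}$. By the fact above, $|E\cap\gamma|/\ell\to0$ as $\varepsilon\to0$, uniformly over these arcs.

Second, let $\ell<\ell_0$, with $\gamma$ a whole ring. Then $r$ and $|k|$ are comparable to $\ell$, and $|k+\lambda|\ge1/2$. On $E\cap\gamma$ we have $\rho(k+\lambda)\le C\ell$, and so $d(k+\lambda)\le C\ell^{3/2}$. The fact above applies with $b/a\le C\ell_0^{1/2}$. Thus $|E\cap\gamma|/\ell$ is small when $\ell_0$ is small, for every $\varepsilon$.

Third, let $\ell<\ell_0$, with the ends of $\gamma$ on $\partial B$. Then $r\ge1/C$, so the ring has bounded curvature. Since $d$ vanishes at both ends, $d\le C\ell^2$ on $\gamma$, and $\gamma$ is perpendicular to $k$ up to an angle $C\ell$. On $E\cap\gamma$ we have $\rho(k+\lambda)\le C\ell^{4/3}$, so
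\[
|k+\lambda|\le C\ell^{4/3}\qquad\mbox{or}\qquad d(k+\lambda)\le C\ell^2 .
\]
The first alternative occupies a length at most $C\ell^{4/3}$. If the second occurs, $\gamma$ passes within $C\ell^2$ of both $\partial B$ and $\partial B-\lambda$. These circles cross transversally, since $0<|\lambda|<2K$. So the derivative of $|k+\lambda|$ along $\gamma$ is bounded away from zero, and the second alternative occupies a length at most $C\ell^2$. Hence $|E\cap\gamma|/\ell\le C\ell_0^{1/3}$.

Letting first $\varepsilon\to0$ and then $\ell_0\to0$ proves the claim. By eq.(\ref{nonconc}) and the Cauchy-Schwarz inequality, $E$ contributes at most $C\eta(E)^{1/2}$ to the integral, for every $j$. The rest of $\Lambda\setminus\Lambda_\varepsilon$ is treated in the same way, after replacing $(k,\lambda)$ by $(k+\lambda,-\lambda)$. With Step 1, this proves the lemma.
\end{proof}

{\it Proof of Theorem \ref{sampling}.} If the theorem fails, there are $F_j\in V_{g_j}$ and $a_j\in\R$ with $\|F_j\|^2+a_j^2=1$ and $\|\A F_j+a_j\|\to0$. Along a subsequence, $g_j\to g$, $a_j\to a$, and $F_j\to F$ weakly. By Lemma \ref{limits}, $F\in V_g$. Also $\A F+a=0$, so Lemma \ref{unique} gives $F=0$ and $a=0$. It follows that $\|F_j\|\to1$ and $\|\A F_j\|\to0$. But by Lemma \ref{cross},
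\[
\|\A F_j\|^2=\|F_j\|^2+\sum_{\lambda\ne0}\int F_j(k)F_j(k+\lambda)\,d^2k\ \longrightarrow\ 1 ,
\]
which is a contradiction.\hfill$\square$

\section{B. Identification of the Shear and the C-R Bound}

\begin{lemma}
\label{cont}
If $g_j\to g$, then $\|\Pi_{g_j}h-\Pi_gh\|\to0$ for every $h$.
\end{lemma}

\begin{proof}
Let $h_j=\A F_j+a_j$ be the projection of $h$ onto $N_{g_j}$. By Theorem \ref{sampling}, $F_j$ and $a_j$ are bounded. By Lemma \ref{limits}, every weak limit point $h_\infty$ of the $h_j$ lies in $N_g$.

Every element of $N_g$ is a strong limit of elements of $N_{g_j}$, as one sees by approximating $p_0$ by continuous functions of compact support. Since $h-h_j\perp N_{g_j}$, we get $h-h_\infty\perp N_g$. So $h_\infty$ is the projection of $h$ onto $N_g$. Finally, $\|h_j\|^2=(h_j,h)\to(h_\infty,h)=\|h_\infty\|^2$, so the convergence is strong.
\end{proof}

{\it Proof of Theorem \ref{ident}.} Clearly $\Pi_gS=0$. Conversely, suppose that $\Pi_{g'}S=0$. Then $S\in N_{g'}$, because this space is closed. Lemma \ref{unique} gives $P(|M_gk|)=p(|M_{g'}k|)$ almost everywhere in $B$, for some $p$. The derivative of the left side along the $g'$-rings therefore vanishes in $B$. If $g'\ne g$, the derivative of $|M_gk|^2$ along these rings is a nonzero quadratic form. Hence $P'=0$ on $(0,r_g)$, contrary to (P).\hfill$\square$

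\medskip
{\it Proof of Theorem \ref{info}.} For $v\ne0$, let $X=(v\cdot\nabla_gM_g)M_g^{-1}$. It is traceless because $\det M_g=1$. Its symmetric part is nonzero because $g\mapsto M_g^2$ is an immersion. Consequently
\begin{equation}
\label{Fv}
F_v=w\,rP'(r)\,(\beta_1\cos2\theta+\beta_2\sin2\theta),\qquad(\beta_1,\beta_2)\ne0 .
\end{equation}
By (P), $F_v$ lies in $V_g$ and outside the closed subspace $V_g^0$. Let $\Delta>0$ be its distance from that subspace. Theorem \ref{sampling} gives $v^TIv\ge\alpha^2\Delta^2/(2\max S^2)$, while $v^TI_{\rm ideal}v\le\Delta^2/(2c^2)$. This proves (a). It also shows that $\Pi_g(v\cdot\dot S)\ne0$.

Let $h_i$ be the minimizer in eq.(\ref{I}) for $v=e_i$. Then $u_i=(\dot S_i-h_i)/(2S^2)$ is a null weight and solves eq.(\ref{u}). The operator $O=\Pi_g\,2S^2\,\Pi_g+1-\Pi_g$ is bounded below by $\min(2c^2,1)$, so the solution is unique, and
\begin{equation}
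\label{ui}
u_i=O^{-1}\Pi_g\dot S_i,\qquad I_{ij}=(u_i,\dot S_j)=2\int_{\T^2}S^2u_iu_j\,d^2k .
\end{equation}
At fixed $P$ and $c$, both $S$ and $\dot S$ are continuous in $g$ in the uniform norm. By Lemma \ref{cont}, $O$ and $O^{-1}$ are strongly continuous. So $I$ and $I_{\rm known}$ are continuous in $g$.

Now let $g=0$ and let $w$ be invariant under a quarter turn. Then $S$ and all elements of $N_0$ are invariant under it, whereas $\dot S_i$ changes sign by eq.(\ref{Fv}). So $h_i=0$ and $I=I_{\rm known}$ at $g=0$. This is the orthogonality condition of \citet{stein56}. Part (b) follows by continuity.\hfill$\square$

\section{C. Asymptotics of the Shear Estimator}

In this appendix, constants may also depend on the law of $Y$.

\begin{lemma}
\label{moments}
For every $u$, $\E(\hat S-S,u)^4\le C\|u\|^4/n^2$. For fixed $u$, $\sqrt n(\hat S-S,u)$ is asymptotically normal with mean zero and variance
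\[
2\int_{\T^2}S^2u^2\,d^2k+\sum_{m,m',x}u_mu_{m'}\,{\rm cum}(Y_0,Y_m,Y_x,Y_{x+m'}).
\]
\end{lemma}

\begin{proof}
Suppose first that the true mean has been subtracted from $Y$. Every lag used has at least $n/4$ pairs. So $(\hat S,u)=\sum_{x,y}Q_{xy}Y_xY_y$, where $\|Q\|^2=\sum Q_{xy}^2\le4\|u\|^2/n$.

Its cumulant of order $s\ge2$ is a sum over the indecomposable partitions of an $s\times2$ table, with one cumulant of $Y$ for each block \citep[Theorem 2.3.2]{brillinger}. Blocks of size one contribute nothing, so every block meets at least two rows. Describe the positions in each block by a base point and offsets. For fixed offsets, each base point occurs in at least two of the $s$ factors $Q$. We sum over the base points one at a time, using H\"older's inequality and $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^2}$ for $q\ge2$. This gives at most $\|Q\|^s$. The sum over the offsets converges by assumption. The cases $s=2$ and $s=4$ bound the fourth central moment.

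The bias comes only from the omitted lags. Since $S$ is Lipschitz, its Fourier coefficients satisfy $\sum|m|^2\xi(m)^2<\infty$, so the bias is at most $C\|u\|/L$. Using the sample mean instead of the true mean changes each $\hat\xi(m)$ by $O(1/n)$ in $L^4$. As there are $O(n)$ lags, it changes $(\hat S,u)$ by at most $C\|u\|/\sqrt n$ in $L^4$. This proves the moment bound.

If $u$ is a trigonometric polynomial, only finitely many lags occur, and the effect of the sample mean is $O(1/n)$. The same expansion gives the stated variance, and shows that the cumulant of order $s$ is $O(n^{1-s})$. This proves asymptotic normality. The moment bound extends it to all $u$ by approximation.
\end{proof}

{\it Proof of Theorem \ref{est}.} Let $\|h\|_*^2=\sum_j2^{-j}(h,\phi_j)^2$. This is a norm, and $\chi(g')=\|\Pi_{g'}\hat S\|_*$. Let $S_{g'}$ be the spectrum with the true $P$ and $c$ at shear $g'$. Since $\Pi_{g'}S_{g'}=0$,
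\begin{equation}
\label{linear}
\Pi_{g'}S=-\Pi_{g'}\big[(g'-g)\cdot\dot S\big]+o(|g'-g|).
\end{equation}
There is a constant $a>0$ such that
\[
\|\Pi_{g'}S\|_*\ge a|g'-g|\qquad\mbox{for all }|g'|\le g_{\max}.
\]
Near $g$, this follows from eq.(\ref{linear}), Lemma \ref{cont} and $\Pi_g(v\cdot\dot S)\neq0$. Away from $g$, it follows from Theorem \ref{ident}, Lemma \ref{cont} and compactness.

Put $\zeta(g')=\|\Pi_{g'}(\hat S-S)\|_*$. Lemma \ref{moments} and Minkowski's inequality give $\E\zeta(g')^4\le C/n^2$, uniformly in $g'$. Comparing $\tilde g$ with the grid point $g_*$ nearest to $g$, we get
\[
a|\tilde g-g|\le\zeta(\tilde g)+\zeta(g_*)+C/\sqrt n .
\]
For large $t$, the probability that $|\tilde g-g|>t/\sqrt n$ is therefore at most
\[
\Pr\Big[\zeta(g_*)>\frac{at}{4\sqrt n}\Big]+\sum_{|g'-g|>t/\sqrt n}\Pr\Big[\zeta(g')>\frac a2|g'-g|\Big]\le Ct^{-4}+Ct^{-2},
\]
where the sum is over the grid. This proves the first assertion.

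By Lemma \ref{moments}, $\bar S$ differs from the Fej\'er mean of $S$ by $O_P(n^{-1/4})$ in the uniform norm. Hence $\bar S\to S$ uniformly in probability, and $\|\bar S-S\|=O_P(n^{-1/8})=o_P(\delta)$. Since $\tilde g-g=o_P(\delta)$, eq.(\ref{linear}) and Lemma \ref{cont} give $D_i\to\Pi_g\dot S_i$ in $L^2$, in probability. By eq.(\ref{ui}) and Lemma \ref{cont}, $\tilde u_i\to u_i$ and $\tilde I\to I$ in probability.

As $\tilde u$ consists of null weights at $\tilde g$,
\[
(S,\tilde u)=(S-S_{\tilde g},\tilde u)=I(g-\tilde g)+o_P(n^{-1/2}).
\]
Lemma \ref{moments}, applied conditionally on the first frame, gives $(\hat S'-S,\tilde u-u)=o_P(n^{-1/2})$. So the quantity in eq.(\ref{step}) equals
\[
g+I^{-1}(\hat S'-S,u)+o_P(n^{-1/2}).
\]
Exchanging the frames gives the same expansion with $\hat S$ in place of $\hat S'$. The two leading terms are independent. Lemma \ref{moments} and eq.(\ref{ui}) now give the stated limit.\hfill$\square$

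\section{D. Proof of the Threshold for PDF-SYM}

The noise-free value of the filter $y_v$ is $\int h_vf_L$, where $h_v(x)=\sum_mv_mW(m-x)$. The function $h_v$ is continuous, bounded and integrable. Its Fourier transform is $\widetilde v\,\widetilde W^*$, with $\widetilde v$ continuous and periodic.

{\it Proof of Theorem \ref{sym}(a).} Choose a smooth real function $b\neq0$ such that $b(|M_gk|)$ is supported in $0<|k|<\min(K,1-K)$, in a region where $\widetilde W\ne0$. The other lattice translates of this support miss $B$. So there are rapidly decreasing filters with
\[
\widetilde h_{v_j}(k)=i\,(M_gk)_j\,b(|M_gk|),\qquad j=1,2 .
\]
At shear $g$, their noise-free values are proportional to the gradient at the origin of the unlensed sky, smoothed with a round kernel. Add Gaussian noise so that the total noise covariance is a multiple of the identity. The resulting vector $(y_1,y_2)$ has a rotation-invariant law, so $G_1=y_1^2-y_2^2$ and $G_2=2y_1y_2$ have symmetric PDFs.

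At a shear $g'\ne g$,
\[
\E(G_1+iG_2)=\int r^2b(r)^2e^{2i\theta}P(|M_{g'}k|)\,d^2k .
\]
Here $|M_{g'}k|^2=r^2[\beta_0+\beta\cos(2\theta-\theta_0)]$ with $\beta>0$. If $P$ is strictly decreasing, then $\oint\cos(2\theta-\theta_0)P\,d\theta<0$ on every ring, and the mean is nonzero.\hfill$\square$

\medskip
For (b) and (c), we first show that for $K\ge1$ no filter can be a rotated copy of another in the source plane.

\begin{lemma}
\label{rigid}
Let $w$ be as in Theorem \ref{sym}, with $K\ge1$ and $0<|g|\le0.15$. Let $R=M_g^{-1}R_0M_g$, where $R_0$ is a rotation other than $\pm1$. If $a$ and $a'$ are continuous, nonnegative and $\Z^2$-periodic, and $aw=(a'w)\circ R^{-1}$, then $aw=0$.
\end{lemma}

\begin{proof}
Put $f=aw$, $w'=w\circ R^{-1}$ and $\mathcal G=\Z^2+R\Z^2$. Suppose that the open set $\{f>0\}$ is not empty. It lies in $B\cap RB$. Choose $k_0$ in it such that the countable set $k_0+\mathcal G$ avoids the origin and the zero lines of $w$ and $w'$. This excludes only a null set of $k_0$.

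Let $\mathcal O$ be the set of $k\in k_0+\mathcal G$ with $f(k)>0$. For $k\in\mathcal O$, call $(k+\Z^2)\cap B$ its {\it first class}, and $(k+R\Z^2)\cap RB$ its {\it second class}. The ratio $f/w$ is constant on first classes, and $f/w'$ is constant on second classes. So both classes lie in $\mathcal O$. Form the bipartite graph whose vertices are the classes, and in which each $k\in\mathcal O$ is an edge joining its two classes.

{\it Step 1: for almost every $k_0$ the graph has no cycle.} A cycle, including a double edge, consists of distinct points $k_j=k_0+z_j$, with $z_j\in\mathcal G$ and $j=1,\dots,2s$. Multiplying the ratios of successive values of $f$ around it gives
\begin{equation}
\label{cycle}
\prod_{j\ {\rm odd}}w(k_j)\prod_{j\ {\rm even}}w'(k_j)=\prod_{j\ {\rm even}}w(k_j)\prod_{j\ {\rm odd}}w'(k_j).
\end{equation}
Fix the $z_j$, and let $k_0$ vary in the convex open set $\Omega=\bigcap_j[(B\cap RB)-z_j]$. Both sides are analytic there, except at finitely many points.

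Since $g\ne0$ and $R_0\neq\pm1$, $R$ is not orthogonal, so $RB$ is not a disc. The $4s$ ellipses $\partial B-z_j$ and $R\,\partial B-z_j$ are therefore distinct. Some point of $\partial\Omega$ lies on exactly one of them, and on none of the translated zero lines. At that point exactly one of the $4s$ factors in eq.(\ref{cycle}) vanishes. By continuity, the two sides are not identical on $\Omega$, so they agree only on a null set. There are countably many choices of the $z_j$, and we take $k_0$ outside all these null sets.

{\it Step 2: every class has at least two points.} By the symmetries of the lattice, we may represent a first class by $(x,y)$ with $0\le y\le x\le1/2$ and $x>0$. Both $(x,y)$ and $(x-1,y)$ have norm less than $1\le K$, so both belong to the class.

If there is no third point, then $(x,y-1)\notin B$, and hence $y\le1-\sqrt{1-x^2}\le x\tan15^\circ$. For $e\in\{\pm e_1,\pm e_2\}$, let $C_e$ be the cone of nonzero vectors within $15^\circ$ of $e$. We have shown that a point $k$ of a two-point first class lies in some $C_e$, and that its partner is $k-e\in C_{-e}$. The same statements hold for second classes, with $RC_e$ and $Re$.

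{\it Step 3: paths through two-point classes have bounded length.} The condition number of $R$ is at most $(1.15/0.85)^2<2$, so $R$ changes angles by a factor of less than two. The cones $C_e$ are $30^\circ$ wide and $60^\circ$ apart. The cones $RC_{e'}$ are less than $60^\circ$ wide and more than $30^\circ$ apart. So each cone of one family meets at most one cone of the other.

Follow a path whose vertices are all two-point classes, starting from $k\in C_e\cap RC_{e'}$. The next point, $k-e$, lies in $C_{-e}$, and therefore in $RC_{-e'}$. The point after it, $k-e+Re'$, lies in $RC_{e'}$, and therefore in $C_e$. Thus the path moves by the same vector $Re'-e$ every two steps. This vector is nonzero, since there are no cycles, and it has finitely many possible values. As $B$ is bounded, so is the length of the path.

By these three steps, a component of the graph is a tree without leaves, in which every path branches within a bounded distance. The number of edges within distance $j$ of a given edge then grows exponentially with $j$. But these edges are distinct points $k+\lambda+R\lambda'$, with $\lambda,\lambda'\in\Z^2$ of length $O(j)$. There are only $O(j^4)$ such points, which is a contradiction.
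\end{proof}

{\it Proof of Theorem \ref{sym}(b) and (c).} Let $\mathcal V$ be the finite-dimensional span of the filters. The PDF of a statistic $G$ is symmetric if and only if $\E\sin tG=0$ for all real $t$. It therefore suffices to prove the statement about zero means for $\Phi=\sin tG$, and for $\Phi$ as in (c).

{\it Step 1: averaging over the noise.} In both cases
\begin{equation}
\label{nu}
\E[\Phi\,|\,f_L]=\int_{\mathcal V}\exp\Big(i\int h_vf_L\Big)\,d\nu(v),
\end{equation}
where $\nu$ is a complex measure with $\int e^{C|v|}\,d|\nu|<\infty$ for every $C$. In case (c), the density of $\nu$ is the Fourier transform of $\Phi$ times a Gaussian.

In case (b), choose a basis of $\mathcal V$, whiten all the Gaussian variables, and diagonalize $G$. Then $e^{\pm itG}$ is a constant times a product of factors $e^{i(az^2+bz)}$, with independent unit noise in each $z$. If $a=0$, the Fourier transform of such a factor is a point mass. Otherwise it is a function of constant modulus. The noise multiplies it by a Gaussian, and eq.(\ref{nu}) follows.

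{\it Step 2: what the mock skies imply.} For a galaxy with fluxes $a_j$ at the points $x_j$, define
\[
\psi(v)=\int\Big[\exp\Big(i\sum_ja_jh_v(M_g\sigma x_j)\Big)-1\Big]\,d\sigma ,
\]
where $d\sigma$ is the invariant measure on the orientation-preserving rigid motions of the plane. For real fluxes, $|\psi(v)|\le C|v|$. Moreover, $\psi$ is entire in the fluxes, with a locally uniform bound $C|v|e^{C|v|}$.

By the formula for the characteristic functional of a Poisson process, the hypothesis reads
\begin{equation}
\label{poisson}
\int\exp\Big(\sum_l\tau_l\psi_l\Big)\,d\nu=0
\end{equation}
for any finite list of galaxies with positive fluxes, and any densities $\tau_l>0$. The left side is entire in $\tau$. So $\int\prod_l\psi_l\,d\nu=0$ for every finite list, with repetitions allowed. By analytic continuation, this holds for all real fluxes. Summing the exponential series again, we obtain eq.(\ref{poisson}) for all real fluxes and all complex $\tau_l$.

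Reversing the signs of the fluxes conjugates $\psi$. Eq.(\ref{poisson}) therefore says that the image of $\nu$ under any finite list of the $\psi$ has zero Fourier transform, and so is zero. Let $\Psi:\mathcal V\to\mathbb C^{\mathbb N}$ list all the $\psi$ with rational fluxes and positions. The image of $\nu$ under $\Psi$ is then zero.

The map $\Psi$ is continuous, so it sends closed sets to countable unions of compact sets. A continuous function that is constant on the fibers of $\Psi$ is therefore a Borel function of $\Psi$. If it is also bounded, its integral against $\nu$ vanishes.

{\it Step 3: the fibers of $\Psi$.} We use the principle that autocorrelations of all orders determine a function up to a motion (cf.\ \citealt{ak62}). Let $\Psi(v)=\Psi(v')$. By continuity, $\psi(v)=\psi(v')$ for all real fluxes and positions. Differentiating in the fluxes, we find that all the integrals $\int\prod_jh_v(M_g\sigma x_j)\,d\sigma$ are the same for $v$ and $v'$. In particular, if one of $h_v$ and $h_{v'}$ is zero, so is the other.

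Otherwise, take a dense sequence $x_j$ in the plane. Consider the distribution of the bounded sequence $\big(h_v(M_g\sigma x_j)\big)_j$ under the finite, nonzero measure $h_v(M_g\sigma0)^2\,d\sigma$. It has the same moments as its counterpart for $v'$, so the two distributions are equal. Each is carried by the set of values of its own sequence, which is a countable union of compact sets. These two sets must meet. Hence
\[
h_{v'}=h_v\circ M_g\sigma M_g^{-1}
\]
for some rigid motion $\sigma$.

Let $R_0$ be the rotation part of $\sigma$. Taking Fourier transforms gives $|\widetilde v|^2w=(|\widetilde v'|^2w)\circ R^{-1}$, with $R=M_g^{-1}R_0M_g$. Since $h_v\ne0$, Lemma \ref{rigid} forces $R_0=\pm1$. In all cases, therefore, $h_{v'}(x)=h_v(\pm x+x_0)$ for some $x_0$.

{\it Step 4: conclusion.} Take any isotropic sky at any shear. The law of the lensed sky is invariant under translations and under $x\to-x$. By Step 3, the bounded continuous function $v\mapsto\E\exp(i\int h_vf_L)$ is constant on the fibers of $\Psi$. By Step 2 and eq.(\ref{nu}), $\E\Phi=0$.\hfill$\square$

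\medskip
Finally, consider isolated galaxies whose law is invariant under rotations about a fixed point, which we take as the origin. Suppose that $\E\Phi=0$ at shear $g$ for all such populations made of finitely many point sources. Let $\sigma$ run over the rotations, with total measure one, and omit the term $-1$ in $\psi$. A superposition of independently rotated galaxies is again an isotropic population, so the hypothesis gives $\int\prod_l\psi_l\,d\nu=0$ directly. The empty product is obtained by letting the fluxes tend to zero. The rest of the proof is unchanged, with the measure $d\sigma$ itself in Step 3, and with $x_0=0$.

\end{document}
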